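\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\DTC}{\operatorname{DTC}}

\title{Monotonicity in de Finetti's theorem\\
and the stability of Han's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a finite de Finetti theorem in which no variables are discarded. The joint law of $n$ exchangeable random variables with values in a standard Borel space can be approximated by a mixture of i.i.d.\ laws, with a relative entropy error no larger than their dual total correlation, which is the deficit in Han's inequality. We deduce an exact monotonicity law. If $\Delta_k$ is the least relative entropy between the law of the first $k$ variables and a mixture of i.i.d.\ laws, then $\Delta_k/[k(k-1)]$ is nondecreasing for $2\leq k\leq n$. Both results have optimal constants for all $k$ and $n$, already for binary variables. They yield a sharp Gibbs conditioning bound in terms of mixtures, and a Kruskal--Katona-type inequality for hypergraph Lagrangians. The proof applies a discrete minimum principle to an extremal distribution. We also show that every finite-valued random vector, exchangeable or not, has a decomposition in which both the mutual information and the remaining total correlation are at most the dual total correlation.
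\end{abstract}

\section{Entropy, exchangeability and mixtures}

De Finetti's theorem says that an infinite exchangeable sequence is a mixture of independent and identically distributed (i.i.d.) sequences. For a finite sequence this is false, and the usual remedy is to discard most of the variables. Two questions remain. Is there a natural information measure that controls how far the \emph{whole} sequence is from being a mixture? And is the improvement gained by discarding variables governed by a monotonicity law, as in the entropic central limit theorem? We answer both in Section~\ref{sec:main}, after describing the background. Two complements are given in Section~\ref{sec:more}.

Throughout, $A$ is a standard Borel space and logarithms are natural. For a random vector $X=X_1^n=(X_1,\ldots,X_n)$ with law $P$, we write $P_k$ for the law of $X_1^k$, and $X_{-i}$ for $X$ with its $i$th coordinate deleted. For a probability measure $\mu$ on the space of laws on $A$, let $M_{\mu,k}=\int Q^k\,d\mu(Q)$. The quantity of interest is
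\begin{equation}\label{eq:Delta}
\Delta_k(P):=\inf_\mu D(P_k\|M_{\mu,k}),\qquad 1\leq k\leq n,
\end{equation}
where $D$ denotes relative entropy.

\smallskip\noindent
{\bf Finite de Finetti theorems. }
In 1980, Diaconis and Freedman~\cite{DF} found the optimal worst-case rates in total variation. The information-theoretic study of~\eqref{eq:Delta} was taken up by Gavalakis and Kontoyiannis, for binary variables in 2021~\cite{GK21} and for finite alphabets in 2022~\cite{GK22}. The second paper, which is our starting point, derives de Finetti's theorem from the Gibbs conditioning principle and the method of types. Berta, Gavalakis and Kontoyiannis~\cite{BGK} then conditioned on some of the discarded variables, and obtained, for discrete $A$ and $k<n$,
\begin{equation}\label{eq:BGK}
\Delta_k(P)\leq\frac{k(k-1)}{2(n-k+1)}H(X_1).
\end{equation}
For $|A|=m$, Stam's sampling bound~\cite{Stam} gives the optimal worst-case order in $k$ and $n$ when $k\leq n/2$, as shown in~\cite{JGK}:
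\begin{equation}\label{eq:Stam}
\Delta_k(P)\leq\frac{(m-1)k(k-1)}{2(n-1)(n-k+1)}.
\end{equation}
On unrestricted alphabets the worst case is exactly $\log[n^k(n-k)!/n!]$; see~\cite{SAY,GJK}. None of these three bounds is small when $k$ is comparable to $n$, unless the variables are nearly constant.

\smallskip\noindent
{\bf Han's inequality. }
The \emph{total correlation} and the \emph{dual total correlation} of a finite-valued vector $X$ are
\[
\TC(X)=\sum_{i=1}^nH(X_i)-H(X),\qquad
\DTC(X)=H(X)-\sum_{i=1}^nH(X_i|X_{-i}).
\]
We also write $\TC(P)$ and $\DTC(P)$. On a general alphabet each is defined as the supremum of its values over finite quantisations of the coordinates. Han's inequality~\cite{Han} states that $\DTC(X)\geq0$. Indeed, by the chain rule,
\begin{equation}\label{eq:chain}
\DTC(X)=\sum_{i=1}^n\big[H(X_i|X_1^{i-1})-H(X_i|X_{-i})\big]
=\sum_{i=1}^{n-1}I(X_i;X_{i+1}^n|X_1^{i-1}).
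\end{equation}
Thus $\DTC(X)$ is the total logarithmic loss of sequential prediction in excess of that of leave-one-out prediction.

The total correlation is the relative entropy from a single product law. The dual total correlation behaves differently: for a fixed nontrivial mixture of two i.i.d.\ laws, $\TC$ grows linearly in $n$, while $\DTC\leq\log2$. Austin used $\DTC$ in his proof of the weak Pinsker conjecture~\cite{Austin18}. In~\cite{Austin20} he showed that every law is a mixture, with mutual information at most $\DTC$, of laws whose average transportation distance from product measures is $O((\DTC/n)^{1/3})$. There is a parallel story for the Gaussian logarithmic Sobolev inequality. Eldan, Lehec and Shenfeld~\cite{ELS} bounded the Wasserstein distance to Gaussian mixtures in terms of the deficit and the dimension, and asked about dimension-free bounds and about bounds in relative entropy.

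\smallskip\noindent
{\bf Monotonicity. }
Entropy is monotone along the central limit theorem~\cite{ABBN}, and Yu~\cite{Yu} proved analogous results for Poisson convergence under thinning. For exchangeable $P$, Han's inequality says that $D(P_k\|Q^k)/k$ is nondecreasing in $k$ for every $Q$. This linear law is behind Csisz\'ar's proof of the conditional limit theorem~\cite{Csiszar}. Faster decay is known under structural assumptions. Yu~\cite{Yu} obtained it for ultra-log-concave laws, and Lacker~\cite{Lacker} obtained the order $(k/n)^2$ for high-temperature mean-field Gibbs measures. Recently, Arnese and Lacker~\cite{AL} strengthened the subadditivity of relative entropy for strongly log-concave measures. We will see that an exact quadratic law holds for every exchangeable $P$, once single products are replaced by mixtures.

\smallskip\noindent
{\bf Further connections. }
Several ideas in our proofs have earlier sources. Studying an extremiser through its Euler--Lagrange equation is in the spirit of Rothaus' work on logarithmic Sobolev inequalities~\cite{Rothaus}. Lemma~\ref{lem:dual} contains the standard optimality condition for mixture likelihoods~\cite{Lindsay}, and Lemma~\ref{lem:herbst} is a variant of the Herbst argument~\cite{Ledoux}. The proof of Theorem~\ref{thm:info} takes Austin's idea of splitting a law so as to decrease $\DTC$~\cite{Austin18}, and carries it out with a convex envelope, as in~\cite{GN}. Its key step is modelled on the improved logarithmic Sobolev inequality of Fathi, Indrei and Ledoux~\cite{FIL}.

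\section{A de Finetti theorem for the whole sequence}\label{sec:main}

Let $n\geq2$, and let $X_1^n$ be exchangeable, with values in a standard Borel space $A$ and with law $P$. Our main results are the following.

\begin{theorem}[De Finetti theorem for the whole sequence]\label{thm:main}
There is a mixing measure $\mu$ such that
\[
D(P\|M_{\mu,n})\leq\DTC(P).
\]
\end{theorem}

\begin{theorem}[Monotonicity]\label{thm:mono}
The infimum in~\eqref{eq:Delta} is attained for each $k$, and
\[
\frac{\Delta_2(P)}{\binom22}\leq\frac{\Delta_3(P)}{\binom32}
\leq\cdots\leq\frac{\Delta_n(P)}{\binom n2}.
\]
\end{theorem}

\noindent
We record some consequences and limitations before turning to the proofs.

\begin{enumerate}
\item
\emph{Finite de Finetti bounds.} Taking $\mu$ to be the point mass at $P_1$ gives $\Delta_n(P)\leq\TC(P)$. For finite $A$ we have $\TC(P)+\DTC(P)=nI(X_1;X_2^n)$. Hence, for $1\leq k\leq n$,
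\begin{equation}\label{eq:finite}
\Delta_k(P)\leq\frac{k(k-1)}{n(n-1)}\min\{\TC(P),\DTC(P)\}
\leq\frac{k(k-1)}{2(n-1)}I(X_1;X_2^n).
\end{equation}
Both bounds on $\Delta_k(P)$ extend to general $A$ by Lemma~\ref{lem:quant} below. They improve on~\eqref{eq:BGK}, by a factor of order $n$ when $n-k$ is bounded.

\item
\emph{Gibbs conditioning.} For every law $Q$ on $A$, Theorem~\ref{thm:mono} gives
\begin{equation}\label{eq:gibbs}
\Delta_k(P)\leq\frac{k(k-1)}{n(n-1)}D(P\|Q^n).
\end{equation}
If $P$ is $Q^n$ conditioned on a permutation-invariant event $B$ of positive probability, then $D(P\|Q^n)=-\log Q^n(B)$. No convexity or interior condition on $B$ is needed. When $k\leq n/2$, a bound of the same order can also be extracted from the conditioning argument of~\cite{BGK}. That argument needs spare variables, and it gives neither Theorem~\ref{thm:main} nor the monotonicity.

\item
\emph{The constants are optimal for all $2\leq k\leq n$.} Let $U$ be uniform on $A=\{-1,1\}$, and let $f_k(x)=1-\epsilon\sum_{i<j\leq k}x_ix_j$. For small $\epsilon>0$ put $P=f_nU^n$, so that $P_k=f_kU^k$. If $Q$ has mean $q$, the mean of $f_k$ under $Q^k$ is $1-\epsilon\binom k2q^2\leq1$. By Lemma~\ref{lem:dual}(i) below,
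\[
\Delta_k(P)=D(P_k\|U^k)=\frac{\epsilon^2}2\binom k2+O(\epsilon^3).
\]
By~\eqref{eq:DTCD} below, $\DTC(P)=\frac{\epsilon^2}2\binom n2+O(\epsilon^3)$. So the inequalities in both theorems, in~\eqref{eq:finite}, and in~\eqref{eq:gibbs} with $Q=U$, are asymptotic equalities as $\epsilon\to0$.

\item
\emph{Mixtures are essential.} If $X_1=\cdots=X_n$ is a fair bit, the least relative entropy from $P_k$ to a single product law is $(k-1)\log2$, whereas $\DTC(P)=\log2$. So for $n\geq3$ both theorems fail if only single products are allowed. Unlike in~\cite{GK22}, our mixing measure need not be the law of the empirical measure, and it may depend on $k$.

\item
If $|A|=m$, every $n$-type $Q$ gives its own type class probability at least $(n+1)^{-m}$. Thus $P\leq(n+1)^mM_{\mu,n}$ when $\mu$ is the law of the type of $X_1^n$, and $\Delta_n(P)\leq m\log(n+1)$. For an infinite exchangeable sequence, Theorem~\ref{thm:mono} then forces $\Delta_k=0$ for every $k$, and de Finetti's theorem follows by compactness. For fixed $m$ and $k\leq n/2$, the worst-case bound obtained in this way is weaker than~\eqref{eq:Stam} by a logarithmic factor.
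\end{enumerate}

\noindent
{\sc Heuristic outline of the proof of Theorem~\ref{thm:main}. }

\emph{Step 1}: Take $A$ finite, and let $P$ maximise $\Delta_n-\DTC$. Since $\Delta_n$ is convex, splitting $P$ into exchangeable components cannot decrease the average dual total correlation. This amounts to saying that $P$ satisfies Han's inequality when it is used as the \emph{reference} measure, just as a product law does.

\emph{Step 2}: That property forces the mixture closest to $P$ to be a single i.i.d.\ law $Q^n$.

\emph{Step 3}: The first-order condition for a maximum then reads
\[
(n-2)\log P(x)=\sum_{i=1}^n\log P_{n-1}(x_{-i})-\sum_{i=1}^n\log Q(x_i)+\mbox{constant}.
\]

\emph{Step 4}: Fix $a,b\in A$ and consider the second difference $\log[P(a,a,z)P(b,b,z)/P(a,b,z)^2]$. The equation says that it is an average of second differences of $\log P_{n-1}$. On the other hand, by the Cauchy--Schwarz inequality, summing out a coordinate can only raise the smallest second difference. This suggests a minimum principle, which should force $P=Q^n$.

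\medskip

Two things are missing from this outline. The maximiser may have zeros, and the minimum principle is exactly borderline. Both difficulties disappear when $\DTC$ is multiplied by a constant $c>1$, which is sent to $1$ at the end.

\subsection{Proof for finite alphabets}

In this subsection $A$ is finite, and laws are identified with their probability mass functions. If $R$ is exchangeable on $A^n$, then $\DTC(R)=nH(R_{n-1})-(n-1)H(R)$. Consequently, whenever $R\ll Q^n$,
\begin{equation}\label{eq:DTCD}
\DTC(R)=(n-1)D(R\|Q^n)-nD(R_{n-1}\|Q^{n-1}).
\end{equation}
For a symmetric function $f:A^n\to[0,\infty)$, write
\[
\lambda(f)=\max_Q\sum_{x\in A^n}Q^n(x)f(x),
\]
where the maximum is over laws on $A$.

\begin{lemma}\label{lem:dual}
Let $R$ be an exchangeable law on $A^n$.
\begin{enumerate}
\item[(i)] For every symmetric $f\geq0$ that is not identically zero, $\Delta_n(R)\geq\E_R\log f-\log\lambda(f)$.
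\item[(ii)] The infimum defining $\Delta_n(R)$ is attained by a finite mixture $M$. The function $f$ equal to $R/M$ on the support of $R$, and to zero elsewhere, satisfies $\lambda(f)\leq1$ and $\E_R\log f=\Delta_n(R)$.
\item[(iii)] The function $\Delta_n$ is upper semicontinuous.
\end{enumerate}
\end{lemma}

\begin{proof}
For any mixture $M$ with $D(R\|M)<\infty$, Jensen's inequality gives
\[
\E_R\log f-D(R\|M)=\E_R\log\frac{fM}R\leq\log\sum_xf(x)M(x)\leq\log\lambda(f),
\]
which is (i).

The mixtures form the convex hull of the compact set $\{Q^n\}$ in a finite-dimensional space. So they form a compact set, and each is a finite mixture. Since $D(R\|\cdot)$ is lower semicontinuous, a minimiser $M$ exists. The minimum is finite, because the uniform law $U^n$ is a candidate, so $M>0$ on the support of $R$. The right derivative of $D(R\|(1-\epsilon)M+\epsilon Q^n)$ at $\epsilon=0$ is $1-\sum_xQ^n(x)f(x)$, and it must be nonnegative. This proves (ii).

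Finally, $D(R\|(1-\epsilon)M+\epsilon U^n)\leq D(R\|M)-\log(1-\epsilon)$. Hence $\Delta_n$ is the infimum of the continuous functions $D(\cdot\|M)$ over strictly positive mixtures $M$, which proves (iii).
\end{proof}

Fix $c>1$. By Lemma~\ref{lem:dual}(iii), the function $\Delta_n-c\DTC$ attains its maximum $\eta$ on the compact set of exchangeable laws on $A^n$. Our goal is to show that $\eta\leq0$. Until this is done, $P$ denotes a maximiser, $S$ is its support, $Q=P_1$, and $M$ and $f$ are associated with $P$ as in Lemma~\ref{lem:dual}(ii).

\begin{lemma}\label{lem:EL}
For every $x\in S$,
\begin{equation}\label{eq:EL}
\log f(x)=\eta+c\Big[(n-1)\log P(x)-\sum_{i=1}^n\log P_{n-1}(x_{-i})\Big].
\end{equation}
Moreover, every exchangeable law $R$ supported in $S$ satisfies
\begin{equation}\label{eq:stable}
nD(R_{n-1}\|P_{n-1})\leq(n-1)D(R\|P).
\end{equation}
\end{lemma}

\begin{proof}
Let $G(x)$ be the expression in square brackets in~\eqref{eq:EL}. For an exchangeable $R$ supported in $S$, put $J(R)=(n-1)D(R\|P)-nD(R_{n-1}\|P_{n-1})$. Expanding the relative entropies shows that $\DTC(R)=\E_RG+J(R)$. By Lemma~\ref{lem:dual} and the definition of $\eta$,
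\begin{equation}\label{eq:var}
\E_R[\log f-cG]-cJ(R)\leq\Delta_n(R)-c\DTC(R)\leq\eta,
\end{equation}
with equality throughout when $R=P$.

Apply~\eqref{eq:var} to $P+\epsilon(R-P)$, which is an exchangeable law with support $S$ for all sufficiently small $\epsilon$ of either sign. Its value of $J$ is $O(\epsilon^2)$, so the term linear in $\epsilon$ must vanish. That is, $\E_R[\log f-cG]=\eta$ for every such $R$. The function $\log f-cG$ is symmetric, so choosing $R$ uniform on the rearrangements of $x$ gives~\eqref{eq:EL}. Substituting back into~\eqref{eq:var} gives $J(R)\geq0$.
\end{proof}

Next we show that the mixture closest to $P$ agrees on $S$ with a single product law.

\begin{lemma}\label{lem:herbst}
For every $x\in S$ we have $f(x)=P(x)/Q^n(x)$.
\end{lemma}

\begin{proof}
Fix $u:A\to[0,\infty)$. For $t>0$ define
\[
Z_j(t)=\E_P\prod_{i=1}^j\big(u(X_i)+t\big),\qquad
R(x)=\frac{P(x)}{Z_n(t)}\prod_{i=1}^n\big(u(x_i)+t\big),
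\]
and let $\ell=\E_R\log(u(X_1)+t)$. Direct computation and the variational formula for relative entropy give, respectively,
\[
D(R\|P)=n\ell-\log Z_n(t),\qquad
D(R_{n-1}\|P_{n-1})\geq(n-1)\ell-\log Z_{n-1}(t).
\]
On substituting into~\eqref{eq:stable} the terms in $\ell$ cancel, leaving $Z_n(t)^{n-1}\leq Z_{n-1}(t)^n$. By exchangeability $Z_n'=nZ_{n-1}$, and so
\[
\frac d{dt}Z_n(t)^{1/n}=\frac{Z_{n-1}(t)}{Z_n(t)^{(n-1)/n}}\geq1.
\]
Thus $Z_n(t)^{1/n}-t$ is nondecreasing. Since $Z_n(t)=t^n+n(\E_Qu)t^{n-1}+O(t^{n-2})$, its limit as $t\to\infty$ is $\E_Qu$. Letting $t\downarrow0$, we obtain
\[
\E_P\prod_{i=1}^nu(X_i)\leq(\E_Qu)^n.
\]

Given any law $Q'$ on $A$, take $u=Q'/Q$ on the support of $Q$ and $u=0$ elsewhere. This gives $\E_P[(Q')^n/Q^n]\leq1$. Averaging over the components of $M$ shows that $v=M/Q^n$ satisfies $\E_Pv\leq1$. By the optimality of $M$, we also have $\E_P\log v=D(P\|Q^n)-D(P\|M)\geq0$. Since $\log v\leq v-1$, with equality only at $v=1$, it follows that $v=1$ on $S$.
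\end{proof}

Lemmas~\ref{lem:EL} and~\ref{lem:herbst} together give, for all $x\in S$,
\begin{equation}\label{eq:closed}
\Big(n-1-\frac1c\Big)\log P(x)
=\sum_{i=1}^n\log P_{n-1}(x_{-i})-\frac1c\sum_{i=1}^n\log Q(x_i)-\frac\eta c.
\end{equation}
To take second differences of this equation, we need $S$ to contain enough points. In what follows, $a,b\in A$ and $z\in A^{n-2}$; when $n=2$, the string $z$ is empty.

\begin{lemma}\label{lem:support}
If $(a,b,z)\in S$, then $(a,a,z)\in S$ and $(b,b,z)\in S$.
\end{lemma}

\begin{proof}
By symmetry it is enough to treat $y=(a,a,z)$. Suppose that $y\notin S$. Let $V$ be uniform on the rearrangements of $y$, none of which is in $S$, and put $P^\epsilon=(1-\epsilon)P+\epsilon V$.

For any two laws $R,R'$ on a finite set, as $\epsilon\downarrow0$,
\[
H\big((1-\epsilon)R+\epsilon R'\big)=H(R)+R'\{x:R(x)=0\}\,\epsilon\log(1/\epsilon)+O(\epsilon).
\]
For the pair $(P,V)$, the coefficient of $\epsilon\log(1/\epsilon)$ is $1$. The law $V_{n-1}$ is obtained by deleting a uniformly chosen coordinate of $y$ and permuting the rest at random. Deleting either of the first two coordinates leaves $(a,z)$, and $P_{n-1}(a,z)>0$. So for the pair $(P_{n-1},V_{n-1})$ the coefficient is at most $(n-2)/n$. Therefore,
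\[
\DTC(P^\epsilon)\leq\DTC(P)-\epsilon\log(1/\epsilon)+O(\epsilon).
\]

The function $f^\epsilon=(1-\epsilon)f+\epsilon$ has $\lambda(f^\epsilon)\leq1$. By Lemma~\ref{lem:dual}(i),
\[
\Delta_n(P^\epsilon)\geq(1-\epsilon)\E_P\log[(1-\epsilon)f]+\epsilon\log\epsilon
=\Delta_n(P)-\epsilon\log(1/\epsilon)+O(\epsilon).
\]
Combining the last two bounds,
\[
\Delta_n(P^\epsilon)-c\DTC(P^\epsilon)\geq\eta+(c-1)\epsilon\log(1/\epsilon)+O(\epsilon).
\]
As $c>1$, this exceeds $\eta$ for small $\epsilon$, a contradiction.
\end{proof}

We can now prove the minimum principle.

\begin{lemma}\label{lem:min}
For all $a,b,z$ we have $f(a,b,z)^2\leq f(a,a,z)f(b,b,z)$.
\end{lemma}

\begin{proof}
Fix $a,b$. The claim is trivial when $(a,b,z)\notin S$, so assume that $(a,b,z)\in S$ for at least one $z$, and let
\[
\rho=\min_{z:\,(a,b,z)\in S}\frac{P(a,a,z)P(b,b,z)}{P(a,b,z)^2}.
\]
By Lemma~\ref{lem:support}, $\rho>0$. If $n\geq3$ and $w\in A^{n-3}$, the Cauchy--Schwarz inequality gives
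\begin{equation}\label{eq:CS}
\sqrt{P_{n-1}(a,a,w)P_{n-1}(b,b,w)}
\geq\sum_{s\in A}\sqrt{P(a,a,w,s)P(b,b,w,s)}
\geq\sqrt\rho\,P_{n-1}(a,b,w).
\end{equation}

Let $z$ attain the minimum. By Lemma~\ref{lem:support}, equation~\eqref{eq:closed} holds at $(a,a,z)$, at $(b,b,z)$ and at $(a,b,z)$. Add the first two equations and subtract twice the third. The constants and the terms involving $Q$ cancel. So do the terms $i=1,2$ of the first sum, whose total is
\[
2\log P_{n-1}(a,z)+2\log P_{n-1}(b,z)-2\big[\log P_{n-1}(b,z)+\log P_{n-1}(a,z)\big]=0.
\]
What remains is
\[
\Big(n-1-\frac1c\Big)\log\rho
=\sum_{i=1}^{n-2}\log\frac{P_{n-1}(a,a,z_{-i})P_{n-1}(b,b,z_{-i})}{P_{n-1}(a,b,z_{-i})^2}
\geq(n-2)\log\rho,
\]
where the inequality is~\eqref{eq:CS}; for $n=2$ the sum is empty. Hence $(1-1/c)\log\rho\geq0$, and $\rho\geq1$. By Lemma~\ref{lem:herbst}, the ratio defining $\rho$ is unchanged when $P$ is replaced by $f$.
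\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for finite $A$]
Let $x$ maximise $f$, and let $a=x_1$. If $x$ has a coordinate $b\neq a$, rearrange it as $(a,b,z)$. Lemma~\ref{lem:min} shows that $(a,a,z)$ also maximises $f$. Repeating this step, we find that $f$ is maximal at $(a,\ldots,a)$. Using the point mass at $a$ in the definition of $\lambda$ gives $f(a,\ldots,a)\leq\lambda(f)\leq1$.

So $f\leq1$ everywhere, and $\Delta_n(P)=\E_P\log f\leq0$. Since $\DTC(P)\geq0$, we conclude that $\eta\leq0$. Thus $\Delta_n(R)\leq c\DTC(R)$ for every exchangeable $R$ and every $c>1$. Let $c\downarrow1$, and recall that the infimum defining $\Delta_n(R)$ is attained.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono} for finite $A$]
Now let $P$ be any exchangeable law on $A^n$, with $n\geq3$. Take $M=\sum_sw_sQ_s^n$, with all $w_s>0$, and $f$ as in Lemma~\ref{lem:dual}(ii). Each measure $R^{(s)}=fQ_s^n$ has total mass at most $1$, and $\sum_sw_sR^{(s)}=fM=P$. So each $R^{(s)}$ is an exchangeable probability law. By Lemma~\ref{lem:dual}(i), Theorem~\ref{thm:main} and~\eqref{eq:DTCD},
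\[
D(R^{(s)}\|Q_s^n)=\E_{R^{(s)}}\log f\leq\Delta_n(R^{(s)})
\leq(n-1)D(R^{(s)}\|Q_s^n)-nD(R^{(s)}_{n-1}\|Q_s^{n-1}).
\]
Rearranging, and using the joint convexity of relative entropy,
\[
\Delta_{n-1}(P)\leq\sum_sw_sD(R^{(s)}_{n-1}\|Q_s^{n-1})
\leq\frac{n-2}n\sum_sw_s\E_{R^{(s)}}\log f
=\frac{n-2}n\Delta_n(P).
\]
Since $(n-2)/n=\binom{n-1}2/\binom n2$, this is the last inequality of the theorem. The others follow by applying it to the marginals of $P$.
\end{proof}

\subsection{General alphabets}

A standard Borel space $A$ may be identified with a Borel subset of the compact space $K=\{0,1\}^{\mathbb N}$. Let $\pi_j:K\to\{0,1\}^j$ keep the first $j$ digits, and write $\pi_jP$ for the law of $(\pi_j(X_1),\ldots,\pi_j(X_n))$.

\begin{lemma}\label{lem:quant}
For $1\leq k\leq n$ we have $\Delta_k(P)=\sup_j\Delta_k(\pi_jP)$, and the infimum in~\eqref{eq:Delta} is attained.
\end{lemma}

\begin{proof}
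Call the supremum $d$. The coordinatewise image of a mixture of i.i.d.\ laws is again such a mixture, so $d\leq\Delta_k(P)$ by data processing.

Let $\mu_j$ attain $\Delta_k(\pi_jP)$. Padding strings with zeros, regard it as a measure on the space of laws on $K$. That space is compact and metrisable, so a subsequence of $\{\mu_j\}$ converges weakly to some $\mu$. For $i\leq j$, data processing gives
\[
D(\pi_iP_k\|\pi_iM_{\mu_j,k})\leq d.
\]
The probability of a cylinder set is a continuous function of a law on $K$. Hence $\pi_iM_{\mu_j,k}\to\pi_iM_{\mu,k}$ along the subsequence, and $D(\pi_iP_k\|\pi_iM_{\mu,k})\leq d$ by lower semicontinuity. The cylinder partitions increase and generate the Borel $\sigma$-algebra, so letting $i\to\infty$ gives $D(P_k\|M_{\mu,k})\leq d$ on $K^k$.

Finally, apply to each coordinate a measurable map $K\to A$ that fixes the points of $A$. This leaves $P_k$ unchanged, turns $\mu$ into a mixing measure for $A$, and does not increase the relative entropy.
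\end{proof}

Since $\DTC(\pi_jP)\leq\DTC(P)$ by definition, Theorems~\ref{thm:main} and~\ref{thm:mono} follow from their finite-alphabet versions and Lemma~\ref{lem:quant}.

\section{Two complements}\label{sec:more}

All alphabets in this section are finite.

\subsection{A Kruskal--Katona inequality for Lagrangians}

Finner's generalisation of H\"older's inequality~\cite{Finner} bounds the mean of a product of functions of subsets of the coordinates, when the exponents cover each \emph{coordinate} with total weight one. The dual form of Theorem~\ref{thm:mono} allows larger exponents, which cover each \emph{pair} of coordinates with total weight one. The price is that the mean of $f$ is replaced by $\lambda(f)$.

\begin{corollary}\label{cor:finner}
Let $2\leq k\leq n$, and let $f:A^k\to[0,\infty)$ be symmetric. If $Y_1,\ldots,Y_n$ are i.i.d.\ with any law $Q$ on $A$, then
\[
\E\prod_{T}f(Y_T)^{1/\binom{n-2}{k-2}}\leq\lambda(f)^{\frac{n(n-1)}{k(k-1)}},
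\]
where the product is over the $k$-element subsets $T$ of $\{1,\ldots,n\}$.
\end{corollary}

\begin{proof}
Let $Z$ be the left-hand side, which we may assume is positive, and let $\gamma=\frac{n(n-1)}{k(k-1)}=\binom nk/\binom{n-2}{k-2}$. The law $P(x)=Z^{-1}Q^n(x)\prod_Tf(x_T)^{1/\binom{n-2}{k-2}}$ is exchangeable. By Lemma~\ref{lem:dual}(i) and~\eqref{eq:gibbs},
\[
\gamma\big[\E_{P_k}\log f-\log\lambda(f)\big]\leq\gamma\Delta_k(P)
\leq D(P\|Q^n)=\gamma\E_{P_k}\log f-\log Z.\qedhere
\]
\end{proof}

For an $n$-uniform hypergraph $G$ on the vertex set $A$, let $\lambda(G)$ be the largest possible probability that $n$ i.i.d.\ vertices form an edge. This is $n!$ times the usual Lagrangian of $G$; its connection with entropy was developed by Chao and Yu~\cite{CY}. Let $|G|$ be the number of edges, and let $\partial_kG$ be the family of $k$-element sets contained in some edge.

\begin{corollary}\label{cor:KK}
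For every nonempty $n$-uniform hypergraph $G$ and $2\leq k\leq n$,
\[
\lambda(\partial_kG)\geq\lambda(G)^{\frac{k(k-1)}{n(n-1)}}
\qquad\mbox{and}\qquad
\big(n!\,|G|\big)^{n-1}\leq\lambda(G)\big((n-1)!\,|\partial_{n-1}G|\big)^n.
\]
\end{corollary}

\begin{proof}
For the first inequality, apply Corollary~\ref{cor:finner} to the indicator of the ordered edges of $\partial_kG$. For the second, let $P$ be uniform on the $n!\,|G|$ ordered edges of $G$. By Lemma~\ref{lem:dual}(i) and Theorem~\ref{thm:main},
\[
-\log\lambda(G)\leq\Delta_n(P)\leq nH(P_{n-1})-(n-1)\log(n!\,|G|),
\]
and $H(P_{n-1})\leq\log((n-1)!\,|\partial_{n-1}G|)$.
\end{proof}

The complete $k$-uniform hypergraph on $N$ vertices has $\lambda=\prod_{j<k}(1-j/N)$. Letting $N\to\infty$ shows that the exponent in the first inequality is optimal. The second inequality improves the Loomis--Whitney bound by the factor $\lambda(G)$.

\subsection{The information in the mixture}

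Theorem~\ref{thm:main} does not say how much information the mixing variable carries about $X$. Our last result controls this too, and its first part needs no symmetry. We write $\TC(X|W)$ and $\DTC(X|W)$ for the averages of $\TC$ and $\DTC$ over the conditional laws of $X$ given $W$.

\begin{theorem}[Stability of Han's inequality]\label{thm:info}
Let $X=X_1^n$ be any finite-valued random vector.
\begin{enumerate}
\item[(i)] There is a finite-valued $W$, jointly distributed with $X$, such that
\[
I(W;X)\leq\DTC(X)\qquad\mbox{and}\qquad\TC(X|W)\leq\DTC(X).
\]
\item[(ii)] If $X$ is exchangeable, there is a finite-valued $W$ such that $X$ is conditionally exchangeable given $W$, and
\[
I(W;X)\leq\DTC(X)\qquad\mbox{and}\qquad I(W;X)+\TC(X|W)\leq2\DTC(X).
\]
\end{enumerate}
\end{theorem}

For finite alphabets, part (i) replaces the transportation distance in Austin's theorem~\cite{Austin20} by relative entropy. By Marton's inequality~\cite{Marton}, it also improves the average transportation distance, in the normalised Hamming metric, from $O((\DTC/n)^{1/3})$ to $(\DTC/(2n))^{1/2}$, whatever the alphabet sizes.

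\begin{proof}
(i) As $R$ ranges over all laws on the product alphabet, the points $(R,H(R),\TC(R),\DTC(R))$ form a compact set, whose convex hull is also compact. Restrict the first coordinate of the hull to be the law of $X$. This shows that the set of triples
\[
\big(I(W;X),\TC(X|W),\DTC(X|W)\big),
\]
over finite-valued $W$, is compact and convex. Fix $\beta\in[0,1]$, and let $W$ minimise $\DTC(X|W)+\beta I(W;X)$. Comparison with a constant $W$ shows that the minimum is at most $\DTC(X)$.

Let $Y$ have the conditional law of $X$ given $W=w$, for a value $w$ of positive probability. Every finite-valued $V$ jointly distributed with $Y$ satisfies $\DTC(Y|V)+\beta I(V;Y)\geq\DTC(Y)$, since otherwise refining $W$ by $V$ on $\{W=w\}$ would lower the minimum. By the definition of $\DTC$, this says that
\begin{equation}\label{eq:tensor}
(1-\beta)I(V;Y)\leq\sum_{i=1}^nI(V;Y_i|Y_{-i}).
\end{equation}

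Fix $j\geq2$. Choose $V$ so that $(Y_1^{j-1},V)$ has the same law as $Y_1^j$, and so that $V$ is conditionally independent of $Y$ given $Y_1^{j-1}$. Then $I(V;Y)=I(Y_j;Y_1^{j-1})$, and the terms $i\geq j$ in~\eqref{eq:tensor} vanish. For $i<j$, since conditioning reduces entropy,
\[
I(V;Y_i|Y_{-i})\leq H(V|Y_1^{i-1},Y_{i+1}^{j-1})-H(V|Y_1^{j-1})
=I(Y_j;Y_i|Y_1^{i-1},Y_{i+1}^{j-1}).
\]
Summing~\eqref{eq:tensor} over $j$, and using the chain rule and~\eqref{eq:chain},
\[
(1-\beta)\TC(Y)\leq\sum_{i<j}I(Y_i;Y_j|Y_1^{i-1},Y_{i+1}^{j-1})
=\sum_{i=1}^{n-1}I(Y_i;Y_{i+1}^n|Y_1^{i-1})=\DTC(Y).
\]
Averaging over $w$, we conclude that for each $\beta\in[0,1]$ there is a $W$ with
\begin{equation}\label{eq:beta}
\beta I(W;X)+(1-\beta)\TC(X|W)\leq\DTC(X).
\end{equation}
If the compact convex set of pairs $(I(W;X),\TC(X|W))$ missed the quadrant $(-\infty,\DTC(X)]^2$, the two sets could be strictly separated by a linear functional with nonnegative coefficients. That would contradict~\eqref{eq:beta}, so (i) holds.

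(ii) We use an inequality of Carlen, Lieb and Loss~\cite{CLL}. If $\sigma$ is a uniform random permutation of $\{1,\ldots,n\}$ and $g_1,\ldots,g_n\geq0$, then
\[
\E\prod_{i=1}^ng_i(\sigma(i))\leq\prod_{i=1}^n\big(\E\, g_i(\sigma(i))^2\big)^{1/2}.
\]
Let $V$ be finite-valued and jointly distributed with $\sigma$. Take $g_i(j)^2=n\,\mathbb P(\sigma(i)=j|V=v)$, apply the variational formula for relative entropy to the conditional law of $\sigma$, and average over $v$. This gives
\begin{equation}\label{eq:CLL}
\sum_{i=1}^nI(\sigma(i);V)\leq2I(\sigma;V).
\end{equation}

Now take $W$ from (i), let $\sigma$ be independent of $(W,X)$, and put $Y_i=X_{\sigma(i)}$. Then $Y$ has the same law as $X$, it is independent of $\sigma$, and it is conditionally exchangeable given $W$. Therefore,
\begin{equation}\label{eq:split}
I(W;X)=I(W,\sigma;Y)=I(W;Y)+I(\sigma;Y|W).
\end{equation}
The conditional law of $Y_i$ given $(W,\sigma)$ depends on $\sigma$ only through $\sigma(i)$, so $I(\sigma;Y_i|W)\leq I(\sigma(i);Y|W)$. Using~\eqref{eq:CLL} with $V=(W,Y)$, and the independence of $\sigma$ and $W$,
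\[
\TC(Y|W)=\TC(Y|W,\sigma)+\sum_{i=1}^nI(\sigma;Y_i|W)-I(\sigma;Y|W)
\leq\TC(X|W)+I(\sigma;Y|W).
\]
Together with~\eqref{eq:split} and part (i), this shows that the pair $(W,Y)$ has the required properties.
\end{proof}

We do not know whether both bounds of part (i) can be achieved at once with conditionally exchangeable components.

\end{document}
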